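# An Eigenvalue Characterization of Minimal and of Robustly Finite Switching for Conewise Linear Systems with Two Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time conewise linear systems (CLS) of order $n$ with two cones, a continuous right-hand side and invertible modes. We call the modes *2-interlaced* when their eigenvalues are real and positive and, above every threshold, the numbers of eigenvalues of the two modes differ by at most two. We prove that every solution then switches at most $n-1$ times. When the modes have no common eigenvalue, we prove two converse results. First, the bound $n-1$, which is the smallest possible, holds only for 2-interlaced modes. Second, finiteness of the number of switches survives small parameter errors together with all geometric disturbances if and only if the modes are 2-interlaced and have simple eigenvalues. In that case, under any disturbance with $d$ positive real modes, solutions switch at most $n+d-1$ times. The constant two is sharp: with three, a fourth-order CLS with Schur modes can switch infinitely often.

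**Index terms:** conewise linear systems, number of switches, disconjugacy, total positivity, robustness.

## I. Introduction

A linear plant driven by a clipped feedback $u=\max\{0,Kx\}$ is a conewise linear system (CLS) with two cones. Deciding stability of systems with two linear modes separated by a hyperplane is NP-hard [2], and a continuous matching of two stable modes can be unstable [3]. Daafouz, Lohéac, Morărescu and Postoyan [1] observed that the analysis becomes simple when all solutions switch finitely many times, and used this to prove stability of an insulin infusion loop. They identified the characterization of this property as the main challenge, and pointed out that it need not survive disturbances.

The conditions in [1] are sufficient only. They are checked by enumerating dwell times, with a non-negativity test for each feasible combination. They do not indicate which features of the two modes cause finite switching, or whether the property is robust.

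For a single linear mode, the eigenvalues give the answer. If they are real and positive, every output changes sign at most $n-1$ times. The continuous-time form of this fact underlies the classical bound on the switches of time-optimal controls, see [4]. We give the corresponding theory for continuous CLS with two cones and invertible modes. Let $\mu_1\ge\dots\ge\mu_n>0$ and $\lambda_1\ge\dots\ge\lambda_n>0$ be the two spectra. The deciding condition is
$$\mu_{k+2}\le\lambda_k\quad\text{and}\quad\lambda_{k+2}\le\mu_k,\qquad k=1,\dots,n-2. \tag{1}$$
Positive spectra satisfying (1) give at most $n-1$ switches. If the modes share no eigenvalue, this condition is also necessary for that bound (Theorem 1). Under the same assumption, the condition together with simplicity of the eigenvalues is necessary and sufficient for finite switching to be robust to parameter errors and geometric disturbances (Theorem 2). Robust finiteness thus forces the smallest possible bound. An undisturbed CLS can have a finite bound larger than $n-1$. We do not characterize such systems, but Theorem 2 shows that their finite switching is never robust when the modes share no eigenvalue.

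Earlier work on switches of continuous-time piecewise linear systems excludes their accumulation in finite time [5], [6], which gives no bound over an infinite horizon. The closest result to ours is the disconjugacy criterion of Levin and Hartman [7], [8], for linear time-varying equations whose frozen characteristic roots are real and separated by constants. For two modes, that hypothesis corresponds to (1) with a shift of one instead of two, and it does not use the switching rule. With a shift of two, convex combinations of the modes may have non-real eigenvalues, and our proof relies on the mode changing only when the output changes sign. Its tool is a determinant inequality related to the total non-negativity of Toeplitz matrices of real-rooted polynomials [9], [10].

Section II formulates the problem and Section III states the main results. Section IV establishes the determinant inequality. Sections V and VI prove the two theorems. Section VII gives applications and Section VIII concludes.

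**Notations.** We write $y^\pm=\max\{0,\pm y\}$, and $\sigma$ is the forward shift, $(\sigma y)_t=y_{t+1}$. Intervals of times are intervals of integers. $S^-(y)$ is the number of sign changes of a sequence after its zeros are deleted. $S^+(y)$ is the largest number obtainable by assigning signs to the zeros. For a nonzero Laurent polynomial $f$, $[s^k]f$ is the coefficient of $s^k$. For $r>0$, $\nu_f(r)$ is the number of zeros minus the number of poles of $f$ in $|s|\le r$. Zeros, poles and eigenvalues are counted with multiplicity.

## II. Problem formulation

### A. The class of systems

Given a nonzero $K\in\mathbb R^{1\times n}$, consider
$$x_{t+1}=\begin{cases}A_1x_t,&Kx_t\ge0,\\ A_2x_t,&Kx_t\le0.\end{cases}\tag{2}$$
The next two assumptions are those of [1], and they are in force throughout.

**Assumption 1.** The right-hand side is continuous, that is, $A_1=A_2+BK$ for some $B\in\mathbb R^n$.

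**Assumption 2.** $A_1$ and $A_2$ are invertible.

The converse results use one more condition, which holds generically.

**Assumption 3.** $A_1$ and $A_2$ have no common eigenvalue.

Let $y_t=Kx_t$ along the solution from $x_0=x$. The number of switches in [1, Definition 1] is the least number of jumps of a mode sequence compatible with the solution. It equals $\varsigma(x)=S^-(y)$. The largest such number is $\bar\varsigma(x)=S^+(y)$.

We also consider the disturbed system
$$x_{t+1}=A_2x_t+B(Kx_t)^++w_t,\tag{3}$$
whose switches are again counted by $S^-(y)$. A disturbance has *$d$ positive modes* if $w_t=EW^t\xi$, where $W\in\mathbb R^{d\times d}$ has only positive real eigenvalues. It is *geometric* if $w_t=r^tw$ with $r>0$ and $w\in\mathbb R^n$. Constants, ramps and free responses of cascades of first-order lags all have finitely many positive modes.

### B. The output recurrence

Set $q(s)=\det(sI-A_1)$ and $p(s)=\det(sI-A_2)$.

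**Lemma 1.** *For $w_t=r^tw$, every output of (3) satisfies*
$$q(\sigma)y^+-p(\sigma)y^-=c\,r^t,\qquad c=K\operatorname{adj}(rI-A_2)\,w.\tag{4}$$
*In particular, every output of (2) satisfies*
$$q(\sigma)y^+=p(\sigma)y^-.\tag{5}$$
*Under Assumption 3, the pairs $(K,A_i)$ are observable, the map $w\mapsto c$ is onto, and $x_0\mapsto y$ is a bijection onto the solutions of (4). Moreover, all real monic pairs of degree $n$ close to $(p,q)$ are realized by triples close to $(A_2,B,K)$.*

*Proof.* We have $q(s)=p(s)-K\operatorname{adj}(sI-A_2)B$. The Cayley–Hamilton theorem applied to (3) gives $p(\sigma)y=(p-q)(\sigma)y^++cr^t$, which is (4).

An eigenvector of one mode annihilated by $K$ is an eigenvector of the other, with the same eigenvalue. Hence Assumption 3 implies observability. Write $p(s)=s^n+\sum_kp_ks^{n-k}$, and likewise for $q$. In observer canonical coordinates, $y=x^1$ and
$$x^k_{t+1}=x^{k+1}_t-q_ky_t^++p_ky_t^-+r^tw^k,\qquad x^{n+1}:=0.$$
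Here $c=\sum_kw^kr^{n-k}$, the map $x_0\mapsto(y_0,\dots,y_{n-1})$ is a triangular bijection, and the $p_k,q_k$ are free parameters. ∎

Replacing $y$ by $-y$ exchanges $p$ and $q$ and reverses the sign of $c$. We use this symmetry repeatedly.

## III. Main results

**Definition 1.** The modes are *2-interlaced* if the eigenvalues $\mu_1\ge\dots\ge\mu_n$ of $A_1$ and $\lambda_1\ge\dots\ge\lambda_n$ of $A_2$ are real, positive and satisfy (1).

For positive spectra, (1) says that the numbers of eigenvalues above any threshold differ by at most two. Equivalently, $|\nu_q-\nu_p|\le2$ on $(0,\infty)$.

**Theorem 1.** *Under Assumption 3, some solution of (2) switches at least $n-1$ times, and the following are equivalent.*

1. *$\varsigma(x)\le n-1$ for every $x$.*
2. *$\bar\varsigma(x)\le n-1$ for every $x\ne0$.*
3. *The modes are 2-interlaced.*

*The implication 3 ⇒ 1 holds without Assumption 3.*

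**Theorem 2.** *Under Assumption 3, the following are equivalent.*

1. *For all triples in some neighborhood of $(A_2,B,K)$ and all geometric disturbances, every solution of (3) switches finitely many times.*
2. *For all triples in some neighborhood of $(A_2,B,K)$, all $d$, and all disturbances with $d$ positive modes, every solution of (3) switches at most $n+d-1$ times.*
3. *The modes are 2-interlaced and each has simple eigenvalues.*

*If both modes are Schur, item 1 may be restricted to decaying disturbances, $0<r<1$.*

The stability theory of [1] now applies without any enumeration.

**Corollary 1.** *For 2-interlaced modes, the origin of (2) is globally exponentially stable if and only if $A_1$ and $A_2$ are Schur.*

*Proof.* By Theorem 1, each solution eventually follows a single mode. If both modes are Schur, the origin is therefore globally attractive, hence globally exponentially stable by [1, Theorem 6]. Conversely, each eigenvalue of $A_i$ is positive and has an eigenvector in the half-space of mode $i$. The ray through this eigenvector is invariant. ∎

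## IV. A determinant inequality

Let $\mathcal P$ be the set of Laurent polynomials
$$f(s)=a\,s^m\prod_k(s+x_k),\qquad a>0,\quad m\in\mathbb Z,\quad x_k>0.$$
Every bounded, non-decreasing, right-continuous, integer-valued function on $(0,\infty)$ equals $\nu_f$ for some $f\in\mathcal P$. The coefficient $[s^k]f$ is positive if $\nu_f(0^+)\le k\le\nu_f(\infty)$, and zero otherwise. Define
$$\Delta(f_1,\dots,f_L)=\det\big([s^{j-i}]f_i\big)_{i,j=1}^L .$$

**Proposition 1.** *Let $f_1,\dots,f_L\in\mathcal P$ and $\nu_i=\nu_{f_i}$.*

*(a) If $\nu_j\ge\nu_i-1$ on $(0,\infty)$ for all $i<j$, then $\Delta(f_1,\dots,f_L)\ge0$.*

*(b) If $\nu_1\le\dots\le\nu_L$ and $[s^0]f_i>0$ for all $i$, then $\Delta(f_1,\dots,f_L)>0$.*

*Proof.* Call a list *admissible* if it satisfies the hypothesis of (a). We use the classical fact that $\Delta(g,\dots,g)\ge0$ for $g\in\mathcal P$. It follows from the Cauchy–Binet formula, since the Toeplitz matrix of $g$ is a product of a shift and non-negative bidiagonal matrices.

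We argue by induction on $L$, the case $L=1$ being clear. Assume (a) and (b) for lists of length $L-1$.

*Step 1: easy cases of (a).* If $\nu_i(0^+)\ge1$, then $\nu_j(0^+)\ge0$ for $j>i$. Rows $i,\dots,L$ then vanish in columns $1,\dots,i$, so $\Delta=0$. Similarly, if $\nu_i(\infty)\le-1$, rows $1,\dots,i$ vanish in columns $i,\dots,L$.

We may thus assume $\nu_i(0^+)\le0\le\nu_i(\infty)$ for all $i$. Put $\ell=\min_i\nu_i$. If $\ell(0^+)=0$, the matrix is triangular with positive diagonal. So assume $\ell(0^+)\le-1$.

*Step 2: an identity.* Set
$$b_i=\max\{\ell+1,\nu_1,\dots,\nu_i\},\qquad i=1,\dots,L,$$
and let $h_i\in\mathcal P$ be monic with $\nu_{h_i}=b_i$. The $b_i$ are non-decreasing in $i$, and $b_i(0^+)\le0\le b_i(\infty)$. Hence $\Delta(h_1,\dots,h_{L-1})>0$ by (b). We claim that
$$\Delta(f_1,\dots,f_L)\,\Delta(h_1,\dots,h_{L-1})=\sum_{m=1}^L\Gamma_m\,\Delta(f_1,\dots,f_{m-1},sf_{m+1},\dots,sf_L),\tag{6}$$
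where
$$\Gamma_m=\Delta(h_1,\dots,h_{m-1},f_m,h_m/s,\dots,h_{L-1}/s).$$

To see this, let $F_i$ and $H_i$ be the rows of coefficients of $s,\dots,s^L$ in $s^if_i$ and $s^ih_i$. Define a column $\psi$ by $z\psi=\det(H_1,\dots,H_{L-1},z)$ for all rows $z$. Then $\psi_L=\Delta(h_1,\dots,h_{L-1})$ and $F_m\psi=(-1)^{L-m}\Gamma_m$. Identity (6) is the last entry of $(\det F)\psi=\operatorname{adj}(F)F\psi$.

The lists of length $L-1$ on the right of (6) are admissible. It therefore suffices to prove $\Gamma_m\ge0$. We do so by an inner induction on the *spread*
$$\gamma=\max_{i,r}\big(\nu_i(r)-\ell(r)\big).$$

*Step 3: $\gamma\le1$.* All $h_i$ equal one polynomial $h$, and $\nu_h-\nu_m\in\{0,1\}$. After cancellation, the poles and zeros of $f_m/h$ are therefore simple and alternate along $(-\infty,0]$, the rightmost one being a pole. All residues are positive. Hence $f_m$ is a non-negative combination of $h$ and of elements $g=h/(s+x)\in\mathcal P$ with $x\ge0$.

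By linearity in row $m$, we may treat these separately. Substituting $h$ for $f_m$ in $\Gamma_m$ gives two equal rows if $m<L$, and $\Delta(h,\dots,h)\ge0$ if $m=L$. Substituting $g$ gives the coefficient rows of $g$ multiplied by
$$s(s+x),\ \dots,\ s^{m-1}(s+x),\ s^m,\ s^m(s+x),\ \dots,\ s^{L-1}(s+x).$$
These multipliers have determinant $x^{m-1}$ in the basis $s,\dots,s^L$. The result is $x^{m-1}\Delta(g,\dots,g)\ge0$.

*Step 4: $\gamma\ge2$.* The counting functions of the list defining $\Gamma_m$ are
$$b_1,\dots,b_{m-1},\ \nu_m,\ b_m-1,\dots,b_{L-1}-1.\tag{7}$$
Admissibility of $(f_i)$ gives $b_m-1\le\nu_m\le b_m$, so (7) is admissible. Fix $r$. All $b_i(r)$ lie in $[\ell(r)+1,\ell(r)+\gamma]$, and there are two cases.

- If $b_m(r)=\ell(r)+\gamma$, all entries of (7) lie in $[\ell(r)+1,\ell(r)+\gamma]$.
- Otherwise, they all lie in $[\ell(r),\ell(r)+\gamma-1]$.

Thus (7) has spread at most $\gamma-1$, and $\Gamma_m\ge0$. This proves (a) for length $L$.

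*Step 5: proof of (b).* We use induction on the total number of factors $s+x$ with $x>0$. If $\nu_L(\infty)=0$, the matrix is triangular with positive diagonal.

Otherwise, let $i$ be the first index with $\nu_i(\infty)=\nu_L(\infty)$, and write $f_i=(s+x)g$ with $x$ as large as possible. Then $\nu_g=\min\{\nu_i,\nu_i(\infty)-1\}$. Replacing $f_i$ by $g$ preserves the hypotheses of (b), so it gives a positive determinant. Since $\nu_i\le\nu_{sg}\le\nu_i+1$, replacing $f_i$ by $sg$ gives an admissible list. We conclude from $f_i=xg+sg$. ∎

## V. CLS with at most $n-1$ switches

This section proves Theorem 1. Its first assertion holds because $y_0,\dots,y_{n-1}$ are arbitrary by Lemma 1. The implication 2 ⇒ 1 is immediate.

### A. Sufficiency: 3 ⇒ 1

Suppose the modes are 2-interlaced and some solution of (5) has at least $n$ sign changes. Put
$$\tilde p(s)=\prod_k(1+\lambda_ks),\qquad \tilde q(s)=\prod_k(1+\mu_ks).$$
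Both belong to $\mathcal P$, and $|\nu_{\tilde p}-\nu_{\tilde q}|\le2$. Consider the countably many determinants
$$\Delta(s^{d_1-n}g_1,\dots,s^{d_L-n}g_L),\qquad 0\le d_1\le\dots\le d_L\le n,\quad g_i\in\{\tilde p,\tilde q\}.\tag{8}$$
Each is a polynomial in $(\lambda,\mu)$. It is not the zero polynomial, by Proposition 1(b) at $\lambda=\mu$.

The 2-interlaced pairs $(\lambda,\mu)$ form a convex set with non-empty interior. Having $n$ sign changes persists under small changes of $(p,q)$ with $y_0,\dots,y_{n-1}$ fixed. We may therefore assume that none of the determinants (8) vanishes.

For $k=1,\dots,n$, let $t_k$ be the last time before the $k$-th sign change at which $y$ is nonzero. Put $N=t_n+1$. On each block
$$[0,t_1],\ (t_1,t_2],\ \dots,\ (t_{n-1},t_n],\ \{N\},$$
$y$ is either non-negative or non-positive. Accordingly, set $\chi_t=\tilde q$ or $\chi_t=\tilde p$ on the whole block. The nonzero vector $Y_t=(-1)^ty_t$, $0\le t\le N$, solves the square system
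$$|y_{t_k+1}|\,Y_{t_k}-|y_{t_k}|\,Y_{t_k+1}=0,\qquad k=1,\dots,n,\tag{9}$$
$$\sum_{t=0}^N\big([s^{m-t}]\chi_t\big)Y_t=0,\qquad m=n,\dots,N.\tag{10}$$
Indeed, (9) expresses $y_{t_k}y_{t_k+1}\le0$, and (10) is (5).

Expand the determinant of this system along the rows (9). The terms are indexed by $\tau_1<\dots<\tau_n$ with $\tau_k\in\{t_k,t_k+1\}$. The signs in (9) cancel the Laplace signs up to a common factor, so
$$\sum_\tau a_\tau D_\tau=0.\tag{11}$$
Here $D_\tau$ is the minor of (10) with the unknowns $Y_{\tau_k}$ removed, and $a_\tau\ge0$. For $\tau=(t_k+1)_k$, we have $a_\tau=\prod_k|y_{t_k}|>0$.

List the remaining times as $t(1)<\dots<t(L)$, and let $d_i$ be the number of removed times before $t(i)$. Then $D_\tau$ is the determinant (8) with $g_i=\chi_{t(i)}$. Let $i<j$.

- If $t(i)$ and $t(j)$ lie in the same block, then $g_i=g_j$ and $d_j\ge d_i$.
- Otherwise, a removed time lies between them. Hence $d_j\ge d_i+1$, while $\nu_{g_j}\ge\nu_{g_i}-2$.

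The list is therefore admissible. By Proposition 1(a), $D_\tau\ge0$, and hence $D_\tau>0$. This contradicts (11). ∎

The constant two has a simple origin: Proposition 1 tolerates a drop of one, and each switch supplies one more.

### B. Zeros can be counted as switches: 1 ⇒ 2

Assume item 1 and Assumption 3. By Lemma 1, every solution of (5) has $S^-(y)\le n-1$.

Choose $y_0,\dots,y_{n-1}$ strictly alternating, with $y_0$ of either sign and much larger in modulus than the others. Since $y_n$ cannot continue the alternation, $(-1)^nq(0)>0$ and $(-1)^np(0)>0$. Hence (5) can also be solved backwards. Any $n$ consecutive values determine a unique solution on $\mathbb Z$, which depends continuously on them. In particular, a nonzero solution never has $n$ consecutive zeros. We now show that
$$S^+(y)\le n-1\quad\text{for every nonzero solution of (5) on }\mathbb Z.\tag{12}$$

Suppose not. Choose a nonzero solution $y$ and an interval $J$ with $S^+(y|_J)\ge n$. Take $J$ as short as possible and, subject to this, take the zero set $Z\subset J$ of $y$ as large as possible. Freeze the modes along $y$, using $q$ at its zeros. Let $V$ be the $n$-dimensional solution space on $J$ of the resulting linear recurrence.

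Let $J'\subset J$ be an interval with at least $n$ points, and $Z'=Z\cap J'$. We use two observations.

**(A)** *If the elements of $V$ vanishing on $Z'$ form a space of dimension at least two, then some nonzero solution of (5) has the same weak signs as $y$ on $J'$ and strictly more zeros there.*

Take such an element $\delta$ independent of $y$. Use $y+\theta\delta$, where $\theta$ has the least modulus for which a new zero appears in $J'$.

**(B)** *If the evaluations at $Z'$ are independent on $V$, then solutions of (5) near $y$ take any prescribed small values on $Z'$.*

Let $\tilde y$ be a nearby solution, and let $\delta\in V$ agree with it at the first $n$ points of $J'$. As $p$ and $q$ are monic, there are constants $c_{t\tau}$ such that
$$\tilde y_t=\delta_t+\sum_{\tau\in Z',\ \tau<t}c_{t\tau}\tilde y_\tau^-,\qquad t\in J'.$$
This relation is triangular, and small values of $\delta|_{Z'}$ can be prescribed freely. This proves (B).

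By (A) and maximality of $Z$, the evaluations at $Z$ have rank $n-1$. If $|Z|=n-1$, (B) gives a solution with $S^-\ge n$, which is impossible. Hence $|Z|\ge n$.

Any interval containing $n$ zeros of a nonzero solution has at least $n+1$ points, and $S^+\ge n$ on it. Minimality of $J$ thus forces $Z=\{\tau_1<\dots<\tau_n\}$ and $J=[\tau_1,\tau_n]$. By (A) and minimality again, the evaluations at $Z\setminus\{\tau_n\}$ are independent, and so are those at $Z\setminus\{\tau_1\}$.

Pick $t'\in J\setminus Z$, and $t''>\tau_n$ with $y_{t''}\ne0$. Assign alternating signs to $Z\cup\{t'\}$, in agreement with $y_{t'}$. If $y_{t''}$ has the sign assigned to $\tau_n$, use (B) to realize the assigned signs on $Z\setminus\{\tau_n\}$. Otherwise, realize them on $Z\setminus\{\tau_1\}$. Together with $t'$ and $t''$, either choice gives $n+1$ strictly alternating values. This contradiction proves (12). ∎

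### C. Necessity of the spectral condition: 1 ⇒ 3

*Step 1: interpolation.* By (12), a nonzero solution vanishing on a set $Z$ of $n-1$ times satisfies
$$\operatorname{sign}y_t=\pm\operatorname{sign}\prod_{\tau\in Z}(t-\tau),\tag{13}$$
with one choice of $\pm$ for all $t$. Otherwise, $Z$ and two further times would carry $n+1$ weakly alternating values.

Such solutions exist for every $Z$ and both signs. Indeed, for a set $\tau$ of $n$ times, the map $(y_0,\dots,y_{n-1})\mapsto y|_\tau$ is continuous and positively homogeneous, and it vanishes only at the origin. Suppose $t\in\tau$ and $t+1\notin\tau$. Replacing the component $y_t$ by $(1-\theta)y_t+\theta y_{t+1}$, $\theta\in[0,1]$, creates no nontrivial zero, by (13). Such moves and their inverses connect $\tau$ to $[0,n-1]$. The map therefore has Brouwer degree one and is onto.

*Step 2: the eigenvalues are positive.* Let $h$ solve $q(\sigma)h=0$, with $h_t=0$ for $-n<t<0$ and $h_0=1$. Put
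$$D_j(L)=\det(h_{L+a-b})_{a,b=0}^{j-1},\qquad D_0(L)=1.$$
Note that $D_j(0)=1$ for $j\le n$. For $1\le j\le n$ and $L\ge1$, take a solution of (5) with $y_0=1$ and zero set $[j-n,-1]\cup[L,L+j-2]$. By (13), it is non-negative on $[j-n,L+j-2]$, and $(-1)^{j-1}y_{L+j-1}>0$.

On $[j-n,L+j-1]$ it therefore obeys the linear recurrence of $q$. So $y_t=\sum_{b=0}^{j-1}c_bh_{t-b}$ there, with $c_0=1$. Cramer's rule at the times $L,\dots,L+j-1$ gives
$$D_j(L)=(-1)^{j-1}y_{L+j-1}\,D_{j-1}(L-1).$$
By induction, all these determinants are positive.

Fekete's criterion [10, Ch. 2] states that all minors of a matrix are positive if those with consecutive rows and consecutive columns are. It applies to $(h_{t-b})$ with $t\ge n-1$ and $0\le b<n$. Hence every solution of $q(\sigma)y=0$ has at most $n-1$ sign changes on $t\ge n-1$. A root $\mu\notin(0,\infty)$ would give the solution $\operatorname{Re}\mu^t$, which has infinitely many. So all roots of $q$, and by symmetry of $p$, are positive.

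*Step 3: the inequalities (1).* Suppose $\mu_k<r<\lambda_{k+2}$. For $L\ge2$, take a solution with $y_1>0$ and the $n-1$ zeros
$$[-L-n+k+2,\,-L]\ \cup\ \{0\}\ \cup\ [L,\,L+k-2].$$
It is negative on $(-L,0)$ and positive on $(0,L)$. Let $x^L$ be its state at time $0$, scaled to unit norm. Along a subsequence, $x^L\to x\ne0$, and
$$KA_1^tx\ge0\qquad(t\ge0).\tag{14}$$

Split $x^L=x^L_>+x^L_<$ along the eigenvalues of $A_1$ above and below $r$. There are at most $k-1$ of the former. The last group of zeros gives $KA_1^{L+t}x^L_>=O(r^L)$ for $0\le t\le k-2$. Observability on this invariant subspace yields $A_1^Lx^L_>=O(r^L)$, so $x^L_>\to0$. Thus $A_1^tx=O(r^t)$.

The first group of zeros gives $x^L\in A_2^LU_0$, where
$$U_0=\{\xi: KA_2^{-t}\xi=0,\ 0\le t\le n-k-2\},\qquad\dim U_0=k+1.$$
The Plücker coordinates of $A_2^LU_0$ are linear combinations of functions $L^a\rho^L$ with $\rho>0$. Dividing by the dominant function shows that these subspaces converge. Their limit $U$ is $A_2$-invariant, has dimension $k+1$ and contains $x$.

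Since $A_2$ has at least $k+2$ eigenvalues above $r$, one of them, $\lambda$, occurs on $\mathbb R^n/U$. So there is a row $\zeta\ne0$ with $\zeta A_2=\lambda\zeta$ and $\zeta x=0$. We have $\zeta(\lambda I-A_1)=-(\zeta B)K$, and $\lambda I-A_1$ is invertible by Assumption 3. Hence $\zeta B\neq0$ and
$$0=K(\lambda I-A_1)^{-1}x=\sum_{t\ge0}\lambda^{-t-1}KA_1^tx.$$
By (14), every term vanishes, which contradicts observability. Thus $\lambda_{k+2}\le\mu_k$, and the other inequality follows by symmetry. Theorem 1 is proved. ∎

## VI. Robustness analysis

We give two mechanisms that produce infinitely many switches, and then prove Theorem 2. The first concerns eigenvalues off the positive axis.

**Proposition 2.** *Let $r>0$ and let $\omega$ be a primitive $T$-th root of unity, $T\ge2$. Suppose the roots of $q$ on $|s|=r$ are exactly $r\omega$ and $r\bar\omega$, and $p$ has none there. Then, after an arbitrarily small change of $q$, equation (4) has for some $c$ a solution with infinitely many sign changes.*

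*Proof.* Choose a real polynomial $b$ of degree less than $n$ with $b(r\omega)=-p(r\omega)$. Let $q_\varepsilon=q+\varepsilon b$ with $\varepsilon>0$. Define the real $T$-periodic sequences
$$v_t=\sum_{\alpha^T=1}\alpha^t,\qquad u_t=\sum_{\alpha^T=1}\frac{p(r\alpha)}{q_\varepsilon(r\alpha)}\alpha^t.$$
Then $v_t=T$ at multiples of $T$, and $v_t=0$ elsewhere. Also $u_t=-\kappa\varepsilon^{-1}\operatorname{Re}\omega^t+O(1)$, with $\kappa\in\{1,2\}$. For small $\varepsilon$, it follows that $u_t>u_0$ whenever $T\nmid t$.

Hence $y_t=r^t(u_t-u_0-v_t)$ has $y_t^+=r^t(u_t-u_0)$ and $y_t^-=r^tv_t$. It changes sign in every period, and solves (4) for $q_\varepsilon$ with $c=-u_0q_\varepsilon(r)$. ∎

The second mechanism needs no change of parameters. Its proof adapts two classical ideas: closing a transverse homoclinic orbit into a periodic one, and pairing solutions of a complementarity problem by relaxing one condition, as in [11].

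**Proposition 3.** *Let $I\subset(0,\infty)$ be an open interval containing the modulus of no root of $pq$. Suppose that $pq<0$ and $|\nu_q-\nu_p|\ge2$ on $I$. Then, for all but countably many $r\in I$ and every $c$ with $c\,q(r)>0$, equation (4) has a solution $y_t=O(r^t)$ with infinitely many sign changes.*

*Proof.* By symmetry and homogeneity, assume $\nu_q\ge\nu_p+2$ and $c=\operatorname{sign}q(r)$. Put $y_t=r^tz_t$, $Q(s)=c\,q(rs)$ and $P(s)=-c\,p(rs)$. The equation becomes
$$Q(\sigma)z^++P(\sigma)z^-=1,\qquad Q(1)>0,\quad P(1)>0.\tag{15}$$
Its constant solutions are $z^\oplus=1/Q(1)$ and $z^\ominus=-1/P(1)$.

Neither $P$ nor $Q$ vanishes on the unit circle. Consequently, if a bounded solution keeps a weak sign on an interval, its distance to the corresponding constant decays exponentially away from the ends of that interval. We refer to this as hyperbolicity. Below, $\delta$ denotes the unit impulse at time $0$.

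*Step 1: an a priori bound.* There is $C$ such that every bounded $z$ on $\mathbb Z$ with $Q(\sigma)z^++P(\sigma)z^-\le1$ satisfies $|z_t|\le C$. To see this, multiply the inequality by $e^{-\varepsilon|t-t_0|}$ and sum over $t$. For a small fixed $\varepsilon$, the coefficient of each $z_t^\pm$ is at least $\frac12\min\{P(1),Q(1)\}e^{-\varepsilon|t-t_0|}$. This bounds $|z_{t_0}|$ uniformly.

*Step 2: choice of $r$.* Outside a countable subset of $I$, the following two statements hold.

**(a)** *For no $\eta\in\mathbb R$ does $Q(\sigma)z^++P(\sigma)z^-=1-\eta\delta$ have a solution tending to $z^\oplus$ at $-\infty$ and to $z^\ominus$ at $+\infty$.*

Such a solution has a mode sequence $\chi_t\in\{p,q\}$ equal to $q$ in the far past and to $p$ in the far future. There are countably many such sequences. Fix one, and consider the adjoint recurrence
$$\sum_{j=0}^n\big([s^j]\chi_t\big)\psi_{t-j}=0,\qquad t\in\mathbb Z.$$
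Its solution space has dimension $n$. The solutions for which $\psi_tr^t$ decays exponentially at $-\infty$ form a subspace of dimension $\nu_q$. At $+\infty$, the corresponding dimension is $n-\nu_p$. These subspaces do not depend on $r\in I$, and their intersection has dimension at least two.

Fix $\psi\ne0$ in the intersection with $\psi_0=0$. Pairing it with the equation for $y$, whose right-hand side is $c(r^t-\eta\delta_t)$, gives $\sum_t\psi_tr^t=0$. This nonzero analytic function has at most countably many zeros in $I$, which proves (a).

**(b)** *If (15) has a nonconstant solution tending to the same constant at both ends, then it has a periodic solution that changes sign.*

We treat the limit $z^\ominus$, the other case being symmetric. The set $E=\{t:z_t>0\}$ is finite, and it is non-empty by hyperbolicity. Expand $q/p=\sum_kh_ks^{-k}$ on the annulus $|s|\in I$. Solving (15) for $z^-$ gives
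$$y_t^-=\frac{r^t}{P(1)}+\sum_{\tau\in E}h_{t-\tau}y_\tau,\tag{16}$$
and the left side vanishes on $E$.

The matrix $H_E=(h_{t-\tau})_{t,\tau\in E}$ does not depend on $r$. If it is singular, a fixed left null vector and (16) give a nontrivial Laurent polynomial equation for $r$. If it is invertible and $y_t=0$ for some $t\notin E$, then $r^t=\sum_{\tau\in E}b_\tau r^\tau$, with coefficients depending only on $E$ and $t$. We discard the roots of these countably many equations. Then $H_E$ is invertible and $\sup_{t\notin E}z_t<0$.

Let $h^T_k=\sum_jh_{k+jT}\,r^{-k-jT}$. For large $T$, there are unique $u_\tau$, $\tau\in E$, for which
$$v_t=\frac1{P(1)}+\sum_{\tau\in E}h^T_{t-\tau}u_\tau$$
vanishes on $E$. As $T\to\infty$, we have $u_\tau\to z_\tau>0$, and $v-z^-\to0$ uniformly on $|t|\le T/2$. Extend $u$ by zero on the rest of one period, and then periodically. For large $T$, the sequences $u$ and $v$ are non-negative with disjoint supports. So $u-v$ is the required solution, which proves (b).

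Fix such an $r$. Suppose, for a contradiction, that every bounded solution of (15) on $\mathbb Z$ has finitely many sign changes on $t\ge0$.

*Step 3: structure of long solutions.* Every bounded solution on $\mathbb Z$ now tends to $z^\oplus$ or $z^\ominus$ at $+\infty$. By (a) and (b), a nonconstant one cannot tend to $z^\oplus$ at $-\infty$. If it tends to $z^\ominus$ at $-\infty$, it must tend to $z^\oplus$ at $+\infty$.

It follows that there are integers $G_1\le G_2\le G_3$ with the properties below. In item $i$, $z$ is any sequence bounded by $C$ that satisfies (15) on $[t-G_i,t+G_i]$.

1. If $z>0$ on $[t-G_1,t-1]$, then $z_t>0$.
2. If $z<0$ on $[t-G_2,t-1]$ and $z_t\ge0$, then $z$ has $G_1$ consecutive positive values in $[t,t+G_2]$.
3. $z$ has $G_2$ consecutive values of one strict sign in $[t,t+G_3]$.

Indeed, suppose an item fails for arbitrarily large $G_i$. Translate the counterexamples to $t=0$ and extract a pointwise limit, which is a bounded solution on $\mathbb Z$. For item 1, the limit is nonconstant and tends to $z^\oplus$ at $-\infty$, which is impossible. For item 2, it is nonconstant and tends to $z^\ominus$ at $-\infty$, so it is eventually positive. For item 3, it eventually has one strict sign. In the last two cases the required run of strict signs also occurs in the approximating sequences, a contradiction.

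Applying item 3, then items 2 and 1, we obtain a constant $L$ with the following property. If $|z|\le C$ and (15) holds on $[1,T-1]$, then for some $m\in[0,T]$,
$$z<0\ \text{ on }[L,m-L],\qquad z>0\ \text{ on }[m+L,T-L].\tag{17}$$

*Step 4: a degree argument.* On $T$-periodic sequences, with $\delta$ extended periodically, define
$$F_\eta(z)=Q(\sigma)z^++P(\sigma)z^--1+\eta\delta,\qquad0\le\eta\le2T.$$
By Step 1, all zeros of $F_\eta$ are bounded by $C$. Summing over a period shows that $F_{2T}$ has no zero. By our supposition and hyperbolicity, the only zeros of $F_0$ are the two constants. The open set
$$\Omega=\Big\{z:\ \|z\|_\infty<C+1,\ \ \tfrac1T\textstyle\sum_{t=0}^{T-1}z_t^+>\tfrac12z^\oplus\Big\}$$
contains only $z^\oplus$ among them. Near $z^\oplus$, the map $F_0$ is affine and invertible. Thus $F_0$ has degree $\pm1$ on $\Omega$, whereas $F_{2T}$ has degree $0$.

Some $F_{\eta_T}$ therefore has a zero $z^T\in\partial\Omega$, and the mean of its positive part is $z^\oplus/2$. By (17) and hyperbolicity, this mean also equals $z^\oplus(1-m/T)+O(1/T)$. Hence $m=T/2+O(1)$. By periodicity,
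$$z^T>0\ \text{ on }[-T/2+O(1),-L],\qquad z^T<0\ \text{ on }[L,T/2-O(1)].$$
The numbers $\eta_T$ are bounded because the $z^T$ are. A subsequential limit as $T\to\infty$ contradicts (a). ∎

**Proof of Theorem 2.** *3 ⇒ 2.* By Assumption 3, the inequalities (1) are strict. Since the eigenvalues are simple, nearby modes are also 2-interlaced. With $w_t=EW^t\xi$, system (3) is part of the continuous CLS of order $n+d$ with modes
$$\begin{bmatrix}A_i&E\\0&W\end{bmatrix}$$
and switching row $[K\ \ 0]$. Both spectra acquire the same positive eigenvalues, so $\nu_q-\nu_p$ is unchanged. The implication 3 ⇒ 1 of Theorem 1, which does not need Assumption 3, gives the bound $n+d-1$.

*2 ⇒ 1* is the case $d=1$.

*1 ⇒ 3.* Suppose $p$ or $q$ has a non-real, negative or multiple root. An arbitrarily small perturbation then gives the hypotheses of Proposition 2, up to exchanging $p$ and $q$. By Lemma 1, this contradicts item 1.

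So all $2n$ roots are positive and distinct, and $\nu_q-\nu_p$ changes by unit steps, starting from $0$. If (1) fails, $\nu_q-\nu_p$ equals $\pm3$ on an open interval free of roots, where $pq<0$. Proposition 3 and Lemma 1 again contradict item 1. If both modes are Schur, all the rates $r$ used here are less than one. ∎

## VII. Applications

### A. Sharpness of the constant two

Take $q(s)=(s-\frac15)^3$, $p(s)=(s-5)^3$ and $r=1$. Let $y$ be 3-periodic with values $(125a,-b,-e)$, where $a,b,e>0$. Then (4) reads
$$124a-75b+15e\;=\;-75a+124b-75e\;=\;15a+15b+124e\;=\;c.$$
This holds for $a=29791$, $b=31501$, $e=3781$ and $c=1388224$.

Multiply $y_t$ by $10^{-t}$ and include the disturbance in the state. We obtain an undisturbed continuous CLS of order four with spectra
$$\Big\{\tfrac1{50},\tfrac1{50},\tfrac1{50},\tfrac1{10}\Big\},\qquad\Big\{\tfrac1{10},\tfrac12,\tfrac12,\tfrac12\Big\}.$$
Both modes are Schur and $|\nu_q-\nu_p|\le3$, yet a solution switches infinitely often.

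### B. Design of clipped feedback

Let $(A,B)$ be a controllable single-input pair whose eigenvalues lie in $(0,1)$. Choose any ordered $\mu_k\in(0,1)$ satisfying (1), and compute $K$ by pole placement. The feedback $u=\max\{0,Kx\}$ is globally exponentially stabilizing by Corollary 1. Its constraint is activated or released at most $n-1$ times in total. Under a disturbance with $d$ positive modes, the augmentation used in the proof of Theorem 2 gives the bound $n+d-1$.

The bound $n-1$ also holds in continuous time.

**Corollary 2.** *If $A_2$ and $A_2+BK$ have real eigenvalues satisfying (1), then $Kx(t)$ changes sign at most $n-1$ times on $[0,\infty)$ along every solution of $\dot x=A_2x+B(Kx)^+$.*

*Proof.* For small $\varepsilon>0$, the Euler modes $I+\varepsilon A_i$ are 2-interlaced. The vector field is globally Lipschitz, so the Euler solutions converge uniformly on bounded intervals. They would inherit any $n$ sign changes, contrary to Theorem 1. ∎

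### C. The examples of [1]

In the insulin infusion loop of [1], $A_2$ has eigenvalues $0.9592$, $0.9512$, $0.9277$ and $0.9200$. A numerical evaluation from the rounded matrices printed there gives a spectral radius of about $0.7$ for $A_1$. Between the two smallest eigenvalues of $A_2$, we then have $\nu_q-\nu_p=3$ and $pq<0$.

Proposition 3 therefore applies. For all but countably many rates $r$ in this interval, and all $w$ in an open half-space depending on $r$, the decaying disturbance $r^tw$ makes some solution switch infinitely often. These rates correspond to time constants between about 60 and 67 minutes. Thus the bound of four switches found in [1] is destroyed by arbitrarily small disturbances, although the input-to-state stability established there is unaffected.

*Remark 1.* The planar example of [1] has positive spectra and exhibits two switches. This does not conflict with Theorem 1: for the printed matrices, $\det(A_1-A_2)\ne0$, so Assumption 1 does not hold.

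## VIII. Conclusion

For continuous CLS with two cones and invertible modes without a common eigenvalue, the two spectra decide both the minimal switching bound and robust finiteness of the number of switches. Once the eigenvalues are known to be positive, and simple in the robust case, the test consists of the comparisons (1). The characterization of non-robust finite switching, and the extension to more than two cones, are not settled here.
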